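# Block Coordinate Descent on Smooth Manifolds: A One-Sum Proof and Three Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Vidal bound the convergence rate of cyclic block coordinate descent on a product of compact manifolds, where each block is updated by a Riemannian gradient step or by exact minimization. We obtain their bound, with their constant, by telescoping one number: the norm of the gradient over the blocks that the current sweep has yet to visit. The proof, geometry included, takes about a page and uses only calculus and compactness. The theorem cannot be proved exactly as printed, because it is false as printed: its original proof uses two inequalities that do not follow from the hypotheses. We add these two inequalities as assumptions, and show that neither can be dropped. For gradient steps, we also prove that the printed hypotheses alone give the bound with an extra logarithm, which cannot be removed from that inequality.

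## 1. Introduction

Let $\mathcal M_i\subset\mathbb R^{n_i}$ be non-empty compact smooth submanifolds, and let $F:\mathbb R^{n_1+\dots+n_b}\to\mathbb R$ be differentiable. Our subject is the problem
$$\min_{x\in\mathcal M}F(x),\qquad \mathcal M:=\mathcal M_1\times\dots\times\mathcal M_b,\tag{1}$$
and the following cyclic method for it.

> **Algorithm 1.** Input: $x^0\in\mathcal M$ and a set $\mathcal R\subset\{1,\dots,b\}$ of gradient blocks.
>
> 1. If $b\notin\mathcal R$, replace $x_b^0$ by a minimizer of $F(x^0_{1:b-1},\cdot)$ on $\mathcal M_b$.
> 2. For $t=0,\dots,T$, sweep through $i=1,\dots,b$, using (3) if $i\in\mathcal R$ and (2) otherwise.

Write $q_i^t:=[x^{t+1}_{1:i-1};x^t_{i:b}]$, so that $q_1^t=x^t$ and $q^t_{b+1}=x^{t+1}$. The two rules are exact minimization and a Riemannian gradient step:
$$x_i^{t+1}\in\operatorname*{argmin}_{\xi\in\mathcal M_i}F(x^{t+1}_{1:i-1},\xi,x^t_{i+1:b}),\tag{2}$$
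$$x_i^{t+1}=\operatorname{Retr}_{x_i^t}\big(-\lambda_i\widetilde\nabla_iF(q_i^t)\big).\tag{3}$$

Put $m:=b$ if $b\in\mathcal R$, and $m:=b-1$ otherwise. We exclude the trivial case $m=0$. The main result of Peng and Vidal [1] is the bound
$$\min_{0\le t\le T}\|\widetilde\nabla F(x^t)\|\le\sqrt m\,C_m\sqrt{D_T},\qquad D_T:=\frac{F(x^0)-F(x^{T+1})}{T+1},\tag{4}$$
with the stepsizes and the constant $C_m$ recalled in Section 6. Their Theorem 3 is the case $\mathcal R=\{1,\dots,b\}$, and their Theorem 4 is the case $b\notin\mathcal R$. The only Lipschitz hypothesis in either is that $\nabla_iF$ is Lipschitz in $x_i$ for each $i\le m$.

Section 2 shows that this hypothesis does not imply (4). Sections 3 and 4 discuss earlier work and our contribution. Sections 5 and 6 state the results, Section 7 concludes, and the appendix contains the proofs.

## 2. Examples

In all three examples each $\mathcal M_i$ is a circle centered at the origin, $x_i=(u_i,v_i)$, and $F$ is continuously differentiable. Let
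$$Q(u):=-(u_1u_2+u_2u_3+u_3u_1).$$

### 2.1. Exact Steps Can Be Long

**Example 1 (Powell's Cycle on Three Circles).** We restrict Powell's function [2] to three circles of radius $2$:
$$F(x)=Q(u)+\sum_{i=1}^3\max\{|u_i|-1,0\}^2,\qquad \mathcal R=\varnothing.$$
Since $\nabla F$ is globally Lipschitz, every hypothesis of [1, Theorem 4] holds.

If the other two $u$-coordinates have sum $\sigma$ with $0<|\sigma|\le2$, the unique optimal $u_i$ is $\operatorname{sign}(\sigma)(1+|\sigma|/2)$. Let $a_n:=(-1)^n(1+2^{-n})$. Then $a_n+a_{n+1}=(-1)^n2^{-n-1}$, so the optimal response to $a_n,a_{n+1}$ is $a_{n+2}$. Starting from $u_1^0=a_1$ and $u_2^0=a_2$, we therefore get
$$u^t=(a_{3t+1},a_{3t+2},a_{3t+3}),$$
however the signs of the $v_i$ are chosen.

Both $u_1^t$ and $u_3^t$ exceed $1$ in absolute value and have the sign opposite to $u_2^t$. Hence $|\partial F/\partial u_2|\ge2$ at $x^t$. Also $|u_2^t|\le5/4$, so $|v_2^t|>1$. Projecting onto the unit tangent $(-v^t_2,u^t_2)/2$ gives
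$$\|\widetilde\nabla F(x^t)\|>1\quad\text{for every }t.$$
But $D_T\to0$, because $F$ is bounded on $\mathcal M$. So [1, Theorem 4] is false, whatever constant is used.

**Example 2 (One Early Exact Block).** Suppose that $b\notin\mathcal R$ and that $j\notin\mathcal R$ for some $j\le b-2$. On unit circles take
$$F(x)=\eta u_j+(1+u_j)v_{b-1},\qquad 0<\eta\le1,$$
and start every block at $(1,0)$. Then $\|\widetilde\nabla F(x^0)\|=2$. Block $j$ jumps to $(-1,0)$, after which the other blocks do not affect $F$. Thus $D_0=2\eta$. Every $\nabla_iF$ is $1$-Lipschitz, and the constants of Lemma 1 below can be chosen independently of $\eta$. So (4) fails for $T=0$ and small $\eta$.

### 2.2. Blocks Can Be Strongly Coupled

**Example 3 (Unbounded Mixed Derivatives).** Take three unit circles, with angles $\theta\in(-\pi,\pi]^3$ and rotation as the retraction. Let $\mathcal R=\{1,2,3\}$. Choose a smooth $h:\mathbb R\to\mathbb R$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,2]$, and $h(4s)=4h(s)$ for $s\ge1$. The objective is
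$$f(\theta)=Q(\theta)\,h(-\log\|\theta\|),\qquad f(0)=0.$$
Appendix B.3 shows that it meets every hypothesis of [1, Theorem 3]. Yet for every $T$ and all positive stepsizes, the ratio $\min_{t\le T}\|\widetilde\nabla F(x^t)\|/\sqrt{D_T}$ is unbounded as $x^0$ varies. So that theorem is also false, whatever constant is used.

## 3. Prior Art on Rates for Cyclic Methods

**Euclidean Space, Convergence Rates.** The standard argument is that of Beck & Tetruashvili [3], from ***2013***. It rests on two facts: the decrease in a gradient step controls the block gradient, and it controls the step length. For each block $j$, one bounds the difference between $\nabla_jF(x^t)$ and $\nabla_jF(q_j^t)$ by a sum over the earlier steps. One then squares and sums over $j$. In ***2022***, Cai et al. [4] treated non-convex composite problems in Euclidean space, with a separate Lipschitz assumption across blocks.

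**Manifolds, Convergence Rates.** In ***2019***, Boumal, Absil & Cartis [5, Appendix B] derived a descent inequality along retractions from two retraction estimates and the Euclidean descent lemma on the convex hull of the manifold. Gutman & Ho-Nguyen [6] extended the argument of [3] using parallel transport, while [1] combines it with [5]. Later, Li, Balzano, Needell & Lyu proved rates in more general frameworks. Their joint smoothness [7, Theorem 3.1(iii)] and quadratic majorization gap [8, Corollary 1.1] play the roles of our two assumptions.

**Obstructions.** Powell's cycle dates from ***1973*** [2]. Hong et al. [9, Section 6.1] observe that an exact step can travel far without lowering the objective. The proof of [1, Theorem 4] nevertheless applies the step-length bound for gradient steps to exact steps.

The proof of [1, Theorem 3], in turn, uses the Lipschitz constant of $\nabla_iF$ in $x_i$ as a Lipschitz constant of $\nabla_jF$ in $x_i$ for $j\ne i$. Nesterov's passage from block-wise to global smoothness [10, Lemma 2], which [1] cites, requires convexity. That pure second derivatives do not control mixed ones is classical [11]. Example 3 combines the familiar function $xy\log(x^2+y^2)$ with Powell's cycle.

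## 4. Our Contribution

We keep the two basic facts from [3] and simplify the rest of the proof.

- (*One sum*) We follow the gradient over the unvisited blocks. Its norm starts at $\|\widetilde\nabla F(x^t)\|$, ends at $0$, and can drop only as much as the current step's decrease permits. Each inequality thus involves a single step, and the nested sums of [1, 3, 6] disappear. The same computation covers both theorems of [1] and returns their constant.
- (*One variable*) We prove the geometric lemma by differentiating along a retraction curve. This needs neither the second-order retraction estimate nor the Euclidean descent lemma. The latter runs along chords, where the hypotheses of [1] give no Lipschitz bound. Working along retractions is standard [12], and the split into short and long steps comes from [5].
- (*Scope*) We identify the two missing assumptions and prove what holds without the coupling assumption. That last result adapts the classical doubling argument for Zygmund's class [13], and is not needed for the main proof.

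## 5. Technical Background

**Riemannian Geometry.** The block Riemannian gradient $\widetilde\nabla_iF(x)$ is the orthogonal projection of the partial gradient $\nabla_iF(x)$ onto $T_{x_i}\mathcal M_i$. It vanishes if $x_i$ minimizes $F$ over block $i$. A retraction is a smooth map $\operatorname{Retr}:T\mathcal M_i\to\mathcal M_i$ such that the curve $\tau\mapsto\operatorname{Retr}_\xi(\tau s)$ starts at $\xi$ with velocity $s$.

**Notations.** Norms are Euclidean. The vector $\widetilde\nabla_{i:j}F$ stacks $\widetilde\nabla_iF,\dots,\widetilde\nabla_jF$, and $\widetilde\nabla F:=\widetilde\nabla_{1:b}F$. An empty stack has norm $0$. The decrease in one step is
$$\delta_i^t:=F(q_i^t)-F(q_{i+1}^t).$$

## 6. Convergence Rates

### 6.1. Gradient Steps, Exact Steps, and Their Blends

We first recall the hypothesis and the constants of [1].

**Definition 1 (Block-$i$ Lipschitz Smoothness).** $F$ is block-$i$ Lipschitz smooth with constant $L_i>0$ if $\|\nabla_iF(x)-\nabla_iF(y)\|\le L_i\|x-y\|$ whenever $x,y\in\mathcal M$ differ only in block $i$.

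**Lemma 1.** *Let $F$ be block-$i$ Lipschitz smooth. There are $\alpha_i,\widetilde L_i>0$ with the following property. If $x\in\mathcal M$, $s\in T_{x_i}\mathcal M_i$, and $y$ is $x$ with $x_i$ replaced by $\operatorname{Retr}_{x_i}(s)$, then*
$$\|y-x\|\le\alpha_i\|s\|,\qquad F(y)\le F(x)+\langle\widetilde\nabla_iF(x),s\rangle+\frac{\widetilde L_i}{2}\|s\|^2.\tag{5}$$

This is [1, Lemma 1], which we prove afresh in Appendix B.1. Fix any positive constants satisfying (5). With maxima and minima taken over $i\le m$, set
$$C_m:=\sqrt{2\widetilde L^{\max}}+\alpha^{\max}L^{\max}\sqrt{2m/\widetilde L^{\min}}.$$

The proofs in [1] use the next two properties without assuming them.

**Assumption 1 (Coupling).** If $i<j\le m$ and $x,y\in\mathcal M$ differ only in block $i$, then
$$\|\widetilde\nabla_jF(x)-\widetilde\nabla_jF(y)\|\le L_i\|x-y\|.$$

**Assumption 2 (Short Exact Steps).** For every $t$ and every $i<m$ with $i\notin\mathcal R$,
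$$\|x_i^{t+1}-x_i^t\|\le\alpha^{\max}\sqrt{2\delta_i^t/\widetilde L^{\min}}.$$

Assumption 1 follows from the same inequality for $\nabla_jF$, since both gradients are projected onto the same tangent space. It therefore holds for every $C^2$ objective once the $L_i$ are large enough. Enlarging $L_i$ does not affect (5) or the stepsizes.

**Theorem 1.** *Let $F$ be block-$i$ Lipschitz smooth with constant $L_i$ for each $i\le m$. Run Algorithm 1 with $\lambda_i=1/\widetilde L_i$. Under Assumptions 1 and 2, the bound (4) holds for every $T\ge0$.*

**Remark 1 (Comparison with [1]).**

- For $\mathcal R=\{1,\dots,b\}$, Assumption 2 is vacuous. We obtain [1, Theorem 3] under Assumption 1, which Example 3 shows cannot be dropped.
- For $b\notin\mathcal R$, we obtain the bound of [1, Theorem 4], still with no Lipschitz condition on $\nabla_bF$ or in the variable $x_b$. If $b=2$, both assumptions are vacuous and that theorem holds exactly as printed.
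- For $b\notin\mathcal R$ and $b\ge3$, Assumption 2 is vacuous when $\{1,\dots,b-2\}\subset\mathcal R$. For every other such $\mathcal R$, Example 2 shows that it cannot be dropped.

**Remark 2 (Enforcing Assumption 2).** Whenever an exact step in a block $i<m$ violates Assumption 2, one can take the gradient step instead. The proof of Theorem 1 applies unchanged, so this safeguarded method satisfies (4) for every $\mathcal R$ under Assumption 1.

### 6.2. Rates Without the Coupling Assumption

Let $\omega(\sigma):=\sigma\log(e+1/\sigma)$ and $\omega(0):=0$. Block-wise smoothness implies the following weak form of Assumption 1.

**Lemma 2.** *Let $F$ be block-$i$ and block-$j$ Lipschitz smooth, with $i\ne j$. There is a constant $A'$ such that, for all $x,s,y$ as in Lemma 1,*
$$\|\widetilde\nabla_jF(y)-\widetilde\nabla_jF(x)\|\le A'\omega(\|s\|).$$

**Theorem 2.** *Let $F$ be block-$i$ Lipschitz smooth for each $i\le m$, and let $\{1,\dots,m-1\}\subset\mathcal R$. Run Algorithm 1 with $\lambda_i=1/\widetilde L_i$. There is a constant $C$, independent of $x^0$ and $T$, such that*
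$$\min_{0\le t\le T}\|\widetilde\nabla F(x^t)\|\le C\,\omega\big(\sqrt{D_T}\big).$$

In particular, the printed hypotheses of [1, Theorem 3] give the rate $O(\log T/\sqrt T)$. By Appendix B.3, $\omega$ cannot be replaced here by any function that is $o(\omega)$ at $0$.

## 7. Conclusion

The bound of Peng and Vidal follows from one telescoping sum once the two inequalities used in their proof are made into assumptions. If either is omitted, the bound is false. Our examples do not contradict their asymptotic results [1, Theorems 1 and 2], which assume unique block minimizers.

We do not claim that $C_m$ is optimal. Also, the sharpness of Theorem 2 concerns its dependence on $D_T$. We do not know whether its hypotheses imply a plain $O(1/\sqrt T)$ bound that does not scale with the decrease achieved.

## Appendix A. Proofs of Main Theorems

Sections A.1 and B.1 together form the complete proof of Theorem 1.

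### A.1. Proof of Theorem 1

Choose a sweep $t\le T$ whose decrease is at most the average $D_T$, and drop the superscript $t$ from $q_i^t$ and $\delta_i^t$.

Apply (5) with $s=-\widetilde\nabla_iF(q_i)/\widetilde L_i$. For a gradient step this gives
$$\|\widetilde\nabla_iF(q_i)\|\le\sqrt{2\widetilde L_i\delta_i}\quad(i\le m),\qquad \|q_{i+1}-q_i\|\le\alpha^{\max}\sqrt{2\delta_i/\widetilde L^{\min}}\quad(i<m).\tag{6}$$
For an exact step, the first bound holds because the decrease is at least as large, and the second is Assumption 2. All decreases are non-negative, so $\delta_1+\dots+\delta_m\le D_T$.

Now consider the gradient over the unvisited blocks:
$$r_i:=\|\widetilde\nabla_{i:m}F(q_i)\|.$$
We have $r_{m+1}=0$. We also have $r_1=\|\widetilde\nabla F(x^t)\|$, because if $m=b-1$ then $x_b^t$ is a block minimizer. The triangle inequality, Assumption 1 and (6) give, for $i\le m$,
$$\begin{aligned}r_i-r_{i+1}&\le\|\widetilde\nabla_iF(q_i)\|+\|\widetilde\nabla_{i+1:m}F(q_i)-\widetilde\nabla_{i+1:m}F(q_{i+1})\|\\&\le\|\widetilde\nabla_iF(q_i)\|+\sqrt{m-i}\,L_i\|q_{i+1}-q_i\|\;\le\;C_m\sqrt{\delta_i}.\end{aligned}\tag{7}$$
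Summing over $i$ and applying Cauchy–Schwarz, we get
$$\|\widetilde\nabla F(x^t)\|\le C_m\sum_{i=1}^m\sqrt{\delta_i}\le\sqrt m\,C_m\sqrt{D_T}.\qquad\blacksquare$$

### A.2. Proof of Theorem 2

Choose the same sweep. The first bound in (6) and the first line of (7) use neither assumption. By the former, $\widetilde\nabla_iF(q_i)$ has norm $O(\sqrt{D_T})$ for $i\le m$, and so does the tangent step taken in each block $i<m$.

The function $\omega$ is increasing, with $\sigma\le\omega(\sigma)$ and $\omega(c\sigma)\le c\,\omega(\sigma)$ for $c\ge1$. Lemma 2 and the first line of (7) therefore give $r_i-r_{i+1}\le C'\omega(\sqrt{D_T})$, with $C'$ independent of $x^0$ and $T$. Sum over $i\le m$. $\blacksquare$

## Appendix B. Auxiliary Results

### B.1. Proof of Lemma 1

The case $s=0$ is trivial. Otherwise write $s=\tau u$ with $\tau>0$ and $\|u\|=1$, and let $c(\tau):=\operatorname{Retr}_{x_i}(\tau u)$. The triples $(x_i,u,\tau)$ with $0\le\tau\le1$ form a compact set. So some $\alpha\ge\operatorname{diam}\mathcal M_i$ bounds both $\|c'\|$ and $\|c''\|$ on that set. Then $\|c(\tau)-c(0)\|\le\alpha\tau$ for all $\tau\ge0$, which is the first claim.

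Let $\phi(\tau)$ and $g(\tau)$ be the values of $F$ and $\nabla_iF$ at $x$ with $x_i$ replaced by $c(\tau)$. Let $B$ bound $|F|$ and $\|\nabla_iF\|$ on $\mathcal M$ (see Remark 3). Since $\phi'=\langle g,c'\rangle$, for $\tau\le1$ we have
$$|\phi'(\tau)-\phi'(0)|\le|\langle g(\tau)-g(0),c'(\tau)\rangle|+|\langle g(0),c'(\tau)-c'(0)\rangle|\le(L_i\alpha^2+B\alpha)\tau.$$
Integrating gives, for $\tau\le1$,
$$|\phi(\tau)-\phi(0)-\tau\phi'(0)|\le\frac A2\tau^2,\qquad A:=\max\{L_i\alpha^2+B\alpha,\;6B\}.\tag{8}$$
For $\tau\ge1$ the left side is at most $2B+B\tau\le3B\tau^2$, so (8) holds there too. Since $\tau\phi'(0)=\langle\widetilde\nabla_iF(x),s\rangle$, the second claim follows with $\widetilde L_i=A$. $\blacksquare$

**Remark 3.** The bound $B$ exists by compactness if $F$ is $C^1$, as [1, Lemma 1] assumes. Differentiability is in fact enough. Let $V$ be the span of the differences $p-p'$ of points lying in a common component of $\mathcal M_i$. It contains all tangent vectors, so the proof only needs a bound on the projection of $\nabla_iF$ onto $V$. Integrating $\nabla_iF$ along a path of length $\ell$ from $p'$ to $p$ in $\mathcal M_i$ gives, for every $x\in\mathcal M$,
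$$|\langle\nabla_iF(x),p-p'\rangle|\le2\max_{\mathcal M}|F|+L_i\,\ell\operatorname{diam}\mathcal M_i.$$
Finitely many such differences span $V$, so the projection is bounded.

### B.2. Proof of Lemma 2

Take $A$ and $B$ as in Section B.1, valid for both blocks. Fix unit vectors $u\in T_{x_i}\mathcal M_i$ and $v\in T_{x_j}\mathcal M_j$. Let $\psi(\sigma,\tau)$ be the value of $F$ at $x$ with blocks $i$ and $j$ replaced by $\operatorname{Retr}_{x_i}(\sigma u)$ and $\operatorname{Retr}_{x_j}(\tau v)$. For $\sigma,\tau>0$ put
$$k(\sigma):=\frac{\partial_2\psi(\sigma,0)-\partial_2\psi(0,0)}{\sigma},\qquad p(\tau):=\frac{\partial_1\psi(0,\tau)-\partial_1\psi(0,0)}{\tau}.$$

Let $E:=\psi(\sigma,\tau)-\psi(\sigma,0)-\psi(0,\tau)+\psi(0,0)$. Applying (8) twice in block $j$ gives $|E-\sigma\tau k(\sigma)|\le A\tau^2$. Applying it twice in block $i$ gives $|E-\sigma\tau p(\tau)|\le A\sigma^2$. Therefore
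$$|k(\sigma)-p(\tau)|\le A(\sigma/\tau+\tau/\sigma).$$

Comparing both $k(\sigma)$ and $k(2\sigma)$ with $p(\sigma)$ yields $|k(\sigma)-k(2\sigma)|\le5A$. Also $|k(\sigma)|\le2B$ for $\sigma\ge1$. Doubling $\sigma$ until it is at least $1$, we obtain $|k(\sigma)|\le A'\log(e+1/\sigma)$, where $A'$ depends only on $A$ and $B$.

Finally, for $s=\sigma u$ we have $\sigma k(\sigma)=\langle\widetilde\nabla_jF(y)-\widetilde\nabla_jF(x),v\rangle$. Take the supremum over $v$. $\blacksquare$

### B.3. Verification of Example 3

**The hypotheses hold.** The scaling rule makes $h'$ and $h''$ bounded. So $H(\theta):=h(-\log\|\theta\|)$ satisfies, for $0<\|\theta\|\le1$,
$$H=O(|\log\|\theta\||),\qquad \partial_iH=O(\|\theta\|^{-1}),\qquad \partial_i^2H=O(\|\theta\|^{-2}).$$
Hence $f=QH$ is $C^1$, and it vanishes for $\|\theta\|\ge1$. Since $\partial_i^2Q=0$, the derivative $\partial_i^2f=2\,\partial_iQ\,\partial_iH+Q\,\partial_i^2H$ is bounded on $\mathbb R^3\setminus\{0\}$. As $\partial_if$ is continuous at $0$, it is Lipschitz in $\theta_i$, uniformly in the other angles.

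Extend $f$ to $\mathbb R^6$ by $F(x):=f(\theta)\prod_i\chi(\|x_i\|)$, where $\chi$ is smooth, equals $0$ near $0$, and equals $1$ near $1$. Then $F$ is $C^1$, and on $\mathcal M$ we have $\nabla_iF=\partial_if\cdot(-\sin\theta_i,\cos\theta_i)$. Arc length and chord length are comparable, so $F$ is block-$i$ Lipschitz smooth for each $i$. Rule (3) reads $\theta_i\leftarrow\theta_i-\lambda_i\partial_if(\theta)$.

**The bound fails.** Fix $T$ and the stepsizes, and let $K\to\infty$ through powers of $4$. Since $h=K$ on $[K,2K]$, we have $f=KQ$ on the shell $e^{-2K}<\|\theta\|<e^{-K}$. One sweep applied to $KQ$ is a linear map, and it sends $w$ to $\mu w$ exactly when
$$\left(\begin{bmatrix}0&1&1\\ \mu&0&1\\ \mu&\mu&0\end{bmatrix}+\frac{1-\mu}{K}\operatorname{diag}(\lambda_1^{-1},\lambda_2^{-1},\lambda_3^{-1})\right)w=0.$$

At $1/K=0$ the determinant is $\mu+\mu^2$. This has a simple root at $\mu=-1$, where the kernel is spanned by $(1,-1,1)$. By the implicit function theorem, there is a real root $\mu=-1+O(1/K)$. Any limit of corresponding unit null vectors $w$ lies in that kernel, so we may choose their signs so that $w\to(1,-1,1)/\sqrt3$.

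Start at $\theta^0=\varepsilon w$ with $\varepsilon:=e^{-3K/2}$. Every point visited in sweeps $0,\dots,T$ for $KQ$ has norm $(1+o(1))\varepsilon$, and so lies in the shell for large $K$. These points are therefore also the iterates for $f$, and $\theta^t=\mu^t\varepsilon w$. For large $K$ and all $t\le T$,
$$\|\widetilde\nabla F(x^t)\|\ge|\partial_2f(\theta^t)|=K|\theta_1^t+\theta_3^t|=\big(2/\sqrt3+o(1)\big)K\varepsilon\ge K\varepsilon.$$
On the other hand,
$$D_T=\frac{K\varepsilon^2Q(w)(1-\mu^{2T+2})}{T+1}=O(\varepsilon^2).$$
Here $D_T>0$, because $KQ$ is affine in each coordinate and so every non-zero gradient step lowers it.

The ratio in Example 3 thus grows at least in proportion to $K$. Since $K\varepsilon=\frac23\varepsilon\log(1/\varepsilon)$, these gradient norms are also at least a fixed positive multiple of $\omega(\sqrt{D_T})$, while $D_T\to0$. This proves the sharpness stated after Theorem 2. $\blacksquare$
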